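# The Price of the Soft-Max: A Sharp Threshold for Learning Reasoning Modes Without Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Kervadec et al. model visual reasoning as a mixture of $R$ modes, selected by a soft-max on an $m$-dimensional question embedding. After removing the soft-max, they estimate that program supervision saves a wide two-layer network a factor of about $\sqrt m$ in samples. We keep the soft-max and ask how many answers the network must see before it does better than guessing.

For Gaussian questions, random mode centers, logits of variance $s^2$ and yes/no answers, there is a sharp threshold in the kernel regime at
$$n=m^{(1+o(1))k},\qquad k=\min\{s^2,\tfrac12\ln R\}.$$
Below it, every predictor available to the network is at chance, whatever the loss and however large the coefficients. Above it, accuracy tending to one is attainable. For a sharp gate, $O(Rm\ln R)$ samples with programs suffice, so programs save a factor $(\sqrt m)^{(1+o(1))\ln R}$. The lower bound rests on a dimension-free theorem: the sign of a degree-$\ell$ polynomial in Gaussian variables is insensitive to the coordinates that exceed $(2+o(1))\sqrt\ell$.

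## 1 Introduction

A model for Visual Question Answering (VQA) must infer from the question which computation to run on the image. Program annotations reveal this choice, while answers reflect it only indirectly. Kervadec, Wolf, Antipov, Baccouche and Nadri [1] study the difference through reasoning functions of the form
$$g(q,v)=\sum_{r=1}^R\boldsymbol\pi_r(q)\,g_r(v),\qquad \boldsymbol\pi(q)=\operatorname{softmax}(\gamma_1^Tq,\dots,\gamma_R^Tq).\tag{1}$$
They replace the soft-max by its logits and compare two upper bounds on the sample complexity of an overparametrized MLP. For standard Gaussian centers, the bounds differ by the factor $C_m=\mathbb E|\gamma_r|\sim\sqrt m$. They suspect that this understates the gap and leave the soft-max open.

VQA systems are scored by accuracy, which suggests a different question: **when does a network trained on answers alone first beat chance?** Regression bounds do not settle it. A predictor can be far from $g$ in mean square and still have the right sign on almost every input.

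We determine the exponent exactly. It grows with the variance of the logits and then freezes at $\frac12\ln R$. Our contributions are: **(i)** matching lower and upper bounds for learning (1) from answers, with the lower bound valid for arbitrary coefficients; **(ii)** a superpolynomial separation from learning with programs, in which $C_m$ becomes $C_m^{(1+o(1))\ln R}$; **(iii)** a structural theorem for polynomial threshold functions, which extends to low-dimensional spaces of polynomials of much higher degree.

## 2 Related Work

**Intermediate supervision** — The analysis in [1] builds on the upper bounds of [2, 3]. Agarwala et al. [4] give related upper bounds for networks that switch between tasks. Sub-task labels are known to make some hard problems, such as parities, tractable [5]. Learning a multiclass linear classifier from partial labels is hard for statistical query algorithms on specially constructed instances [6]. We study random instances of (1) in the kernel regime used in [1].

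**Lower bounds for kernels** — Ghorbani et al. [7] show that rotation-invariant kernels with about $m^\ell$ samples fit at most a polynomial of degree $\ell$ under the squared loss. Other bounds treat the hinge loss under a norm constraint [8]. Sign-rank bounds, such as the recent one in [9], concern exact representation. Kamath et al. [10] give general dimension bounds for the squared loss, and note that strong analogues for the zero-one loss and arbitrary features would resolve an open problem in circuit complexity. We obtain a sharp zero-one bound by using the smoothness of the features.

**Polynomials and Gaussian extremes** — Consider predicting whether the largest of $R$ Gaussians, in absolute value, exceeds its median. Kane's noise sensitivity theorem [11] implies that the sign of a polynomial needs degree $\Omega(\sqrt{\ln R})$. Hsu et al. [12] prove a degree bound of $\Omega(\ln R/\ln\ln R)$ for the more demanding task of $L^1$ approximation. Our method gives $(\frac12-o(1))\ln R$ already for signs.

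**Tools taken from other work** — We use a derivative bound of Kelley and Meka [13], which builds on Kane [14]. Smoothing a sign with the help of derivatives also comes from that literature. The localization of weighted polynomials is classical [15], and our approximation of the exponential follows [16]. The value $s^2=\frac12\ln R$ is where Gaussian fluctuations break down in the random energy model [17].

## 3 Reasoning modes and wide networks

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\hat a=a/|a|$, and $\operatorname{sign}0=1$.

**Assumption 1 (task).** The centers $\gamma_r\sim\mathcal N(0,\frac{s^2}{m}I_m)$ and the module weights $\beta_r\sim\mathcal N(0,I_d)$ are drawn once, independently. Each example has a question $q\sim\mathcal N(0,I_m)$ and an independent image $v$, drawn from any fixed distribution on the unit sphere of $\mathbb R^d$. The answer is $y=\operatorname{sign}g(q,v)$, with $g$ as in (1) and $g_r(v)=\beta_r^Tv$.

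These are the degree-one modules of [1]. The centers used there correspond to $s=\sqrt m$.

**Assumption 2 (scaling).** As $m\to\infty$, we have $d\le m$, $R\le m/\ln^3m$, and
$$k:=\min\{s^2,\tfrac12\ln R\}\to\infty.$$

**Assumption 3 (network).** The input is the unit vector $x=(\hat q,v,1)/\sqrt3$. The network is the two-layer ReLU network of [2], in its infinite-width limit [18] with zero initial output. Its kernel is $K(x,x')=\kappa(x^Tx')$, where
$$\kappa(t)=\frac{t(\pi-\arccos t)}{2\pi}=\sum_j\kappa_jt^j .$$

The series of the arcsine gives $\kappa_j\ge0$, $\sum_j\kappa_j=\frac12$, $\kappa_1=\frac14$, and $\kappa_j\ge1/(2\pi j^2)$ for even $j\ge2$. We write $\mathcal H$ for the Hilbert space of $K$.

Gradient descent on $n$ examples, with any loss and any stopping time, keeps each output of the network in
$$\mathcal F_n=\operatorname{span}\{K(x_i,\cdot):i\le n\}.$$
The accuracy of $f$ is $\operatorname{Acc}(f)=\mathbb P_{q,v}(\operatorname{sign}f(x)=y)$. Expected accuracies are taken over the task and the training set.

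## 4 Sample complexity with and without programs

**Theorem 4.1 (Learning from answers).** *Under Assumptions 1–3, fix $\eta\in(0,1)$.*

*(a) If $n\le m^{(1-\eta)k}$, then $\mathbb E\sup_{f\in\mathcal F_n}\operatorname{Acc}(f)\le\frac12+o(1)$.*

*(b) If $n\ge m^{(1+\eta)k}$, then minimizing the empirical ramp loss $\min\{1,(1-yf(x))_+\}$ over a suitable ball of $\mathcal H$ gives an $f\in\mathcal F_n$ with $\mathbb E\operatorname{Acc}(f)\to1$.*

In (a), the coefficients may be chosen with full knowledge of the task. The same bound holds for general polynomial feature maps (Proposition A.4).

Suppose now that each training example also reveals its mode $r(q)=\arg\max_r\gamma_r^Tq$. Following Assumption 3 of [1], we train a mode estimator with outputs $F_1,\dots,F_R$ and one answer output $f_r$ per mode. At test time we answer with $\operatorname{sign}f_r(x)$ for the $r$ that maximizes $F_r(x)$.

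**Theorem 4.2 (Learning from programs).** *Under Assumptions 1–3, suppose $s^2/\ln R\to\infty$ and fix $\epsilon\in(0,1)$. If $n\ge18\epsilon^{-4}Rm\ln R$, one pass of averaged stochastic gradient descent on hinge losses gives expected accuracy at least $1-7\epsilon-o(1)$.*

Both theorems apply when $s=\sqrt m$. Since $Rm\ln R\le m^2$, the ratio of the two sample complexities is
$$m^{(\frac12+o(1))\ln R}=C_m^{(1+o(1))\ln R}.$$

The threshold comes from comparing two scales. The answer is decided by the modes whose standardized logits are close to $2\sqrt k$. A classifier built from $m^\ell$ samples cannot react to logits beyond $2\sqrt\ell$. We now make the second statement precise.

Let $u_1,\dots,u_R\in\mathbb R^m$ be orthonormal, let $z_r=u_r^Tq$, and let $\mu=\mathcal N(0,1)$. Given a level $\tau$, put
$$\omega=\sqrt{\mu(|t|>\tau)},\qquad w(t)=\begin{cases}1&|t|>\tau,\\ \omega&|t|\le\tau,\end{cases}\qquad d\nu=\frac{w\,d\mu}{\int w\,d\mu}.$$
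Mark each $z_r$ independently with probability $w(z_r)$. Redraw the marked coordinates independently from $\nu$, leave the rest of $q$ unchanged, and call the result $q'$.

Then $q'$ is again standard Gaussian. Every coordinate beyond $\tau$ is redrawn, and it lands beyond $\tau$ again with probability at most $\omega$. Define
$$\operatorname{Flip}(f)=\mathbb P\big(\operatorname{sign}f(q)\ne\operatorname{sign}f(q')\big).$$

**Theorem 4.3 (Polynomial classifiers ignore large coordinates).** *For every $\delta\in(0,1)$ there are $c,\ell_0>0$ such that the following holds for all integers $\ell\ge\ell_0$, all $R\le m$ and all $\tau\ge2(1+\delta)\sqrt\ell$.*

*(a) Every polynomial $f$ of degree at most $\ell$ has $\operatorname{Flip}(f)\le e^{-c\ell}$.*

*(b) Suppose $\ell\le\ln m$. Let $V$ be a linear space of polynomials of degree at most $e^{c\ell}$, with $\dim V\le m^{(1-\delta)\ell}$. For a uniformly random frame $(u_r)$, we have $\mathbb E\sup_{f\in V}\operatorname{Flip}(f)\le e^{-c\ell}$.*

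**Corollary 4.4 (The Gaussian cube).** *Fix $\eta\in(0,\frac12)$ and let $z\sim\mathcal N(0,I_R)$. The sign of a polynomial of degree at most $(\frac12-\eta)\ln R$ predicts whether $\max_r|z_r|$ exceeds its median with accuracy at most $\frac12+o(1)$.*

All proofs are in the supplementary material.

**Discussion and limits of the results** — Theorem 4.1(a) also covers a network whose program head is only an auxiliary output, since its answer output stays in $\mathcal F_n$. In the kernel regime, the gain of Theorem 4.2 therefore comes from using the predicted mode to select a module.

The results are asymptotic and do not cover networks that learn features. Our questions are isotropic, and tightly clustered questions may be easier. The ramp loss is not convex, so Theorem 4.1(b) shows that the exponent is optimal for $\mathcal F_n$ but does not show that gradient descent attains it.

## 5 Conclusion

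For random instances of (1), the soft-max sets the degree of the polynomial in $m$ that governs sample complexity. This degree is asymptotic to $\min\{s^2,\frac12\ln R\}$, both for beating chance and for answering almost perfectly. For a sharp gate, revealing the mode reduces the dependence on $m$ to linear. The case of more modes than embedding dimensions remains open.

# Supplementary Material

## A Proofs of Section 4

Throughout, $C$ is an absolute constant that may change between lines, and $\varphi$ is the density of $\mu$. "With high probability" means with probability $1-o(1)$. Inequalities are asserted for sufficiently large $\ell$ or $m$.

### A.1 Proof of Theorem 4.3

We first prove an inequality in one variable.

**Lemma A.1.** *For $\delta\in(0,1)$ there is $c_0>0$ such that the following holds for large $\ell$ and $\tau\ge2(1+\delta)\sqrt\ell$. Every nowhere vanishing vector-valued polynomial $p$ on $\mathbb R$, of any degree, satisfies*
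$$\int w(t)\,|\hat p(t)-\hat p(0)|^2d\mu\le e^{-c_0\ell}I_1+CI_2,$$
*where*
$$I_1=\int\frac{|p'|^2}{|p|^2}d\mu,\qquad I_2=\sum_{j>\ell}\int\frac{|p^{(j)}|^2}{|p|^2}d\mu.$$

*Proof.* We use two facts. First, the Gaussian Poincaré inequality, applied to the odd extension of $h-h(0)$ from each half-line, gives
$$\int|h-h(0)|^2d\mu\le\int|h'|^2d\mu.\tag{2}$$

Second, put $\tau_0=2(1+\delta/2)\sqrt\ell$, $a=\lfloor\delta\ell/2\rfloor$ and $\rho=(1+\delta/2)^{-a}$. Every polynomial $P$ of degree at most $\ell$ satisfies
$$\int_{|t|>\tau_0}|P|^2d\mu\le\rho\int|P|^2d\mu.\tag{3}$$
Indeed, the orthonormal Hermite polynomials obey $th_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$, so $\|tP\|_2\le2\sqrt{\deg P+1}\,\|P\|_2$. Iterating gives $\|t^aP\|_2^2\le(4(\ell+a))^a\|P\|_2^2$. Dividing by $\tau_0^{2a}$ proves (3).

Since $|\hat p'|\le|p'|/|p|$, inequality (2) bounds the contribution of $|t|\le\tau$ by $\omega I_1$. Here $\omega^2\le2e^{-\tau^2/2}$. For the contribution of $|t|>\tau$ there are two cases.

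*Case 1: $I_1\ge\varphi(\tau_0)/(2\tau_0)$.* The contribution is at most
$$4\omega^2\le C\tau_0e^{-(\tau^2-\tau_0^2)/2}I_1\le C\tau_0e^{-2\delta\ell}I_1.$$

*Case 2: $I_1<\varphi(\tau_0)/(2\tau_0)$.* By Cauchy–Schwarz, $\int_{-\tau_0}^{\tau_0}|p'|/|p|\,dt\le1$. Scale $p$ so that $|p(0)|=1$. Then $|p|\le e$ on $[-\tau_0,\tau_0]$, and hence $\int_{-\tau_0}^{\tau_0}|p'|^2d\mu\le e^2I_1$.

Since $\mu([-1,1])>\frac12$, some $t_0\in[-1,1]$ has $\sum_{j>\ell}|p^{(j)}(t_0)|^2\le2e^2I_2$. Write $p=P+E$, where $P$ is the Taylor polynomial of degree $\ell$ at $t_0$. Then $|E'(t)|\le C\sqrt{I_2}\,e^{|t-t_0|}$, so $\int|E'|^2d\mu\le CI_2$.

It follows that $\int_{-\tau_0}^{\tau_0}|P'|^2d\mu\le C(I_1+I_2)$. By (3) and $\rho\le\frac12$, the same bound holds for the integral over $\mathbb R$. Applying (2) and (3) to $P-P(0)$, and (2) to $E$, gives
$$\int_{|t|>\tau}|p-p(0)|^2d\mu\le C\rho(I_1+I_2)+CI_2.$$
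Finally, $|\hat p(t)-\hat p(0)|\le2|p(t)-p(0)|$. In both cases the coefficient of $I_1$ is exponentially small in $\ell$. ∎

The next lemma will control $I_2$ uniformly over a linear space.

**Lemma A.2.** *Let $W$ be a space of dimension at most $N$ of linear maps from $(\mathbb R^m)^{\otimes j}$ to a Euclidean space. For a uniformly random unit vector $u$,*
$$\mathbb E\sup_{T\in W,\ |T|\le1}|Tu^{\otimes j}|^2\le4\sqrt N\,(j/m)^{j/2}.$$

*Proof.* Put $\xi=u^{\otimes j}$ and $\Sigma=\mathbb E\xi\xi^T$. With $u'$ an independent copy of $u$,
$$|\Sigma|^2=\mathbb E(u^Tu')^{2j}\le(2j-1)!!/m^j\le(j/m)^j.$$
Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $\lambda=|\Sigma|/\sqrt N$. Let $(T_i)$ be an orthonormal basis of $W$. Every $T\in W$ with $|T|\le1$ satisfies
$$|T\xi|^2\le2|\Pi\xi|^2+2\sum_i|T_i(I-\Pi)\xi|^2.$$
The right side has expectation at most $2|\Sigma|^2/\lambda+2N\lambda=4\sqrt N|\Sigma|$. ∎

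**A smooth substitute for the sign.** Set $c=\min\{c_0,\delta\}/100$, $D=\lfloor e^{c\ell}\rfloor$ and $A=e^{6c\ell}$. The zero polynomial never flips, so let $f\ne0$ have degree at most $D$. Define
$$\Phi_f=(A^{-2j}\nabla^jf)_{j=0}^D,\qquad \psi=f/|\Phi_f|.$$
The vector $\Phi_f$ is linear in $f$ and never vanishes. At every point it satisfies
$$|\nabla^j\Phi_f|\le A^{2j}|\Phi_f|.\tag{4}$$

Lemma 1.6 of [13] states that, with probability at least $1-CD^3/A$ over Gaussian $q$, one has $|\nabla^jf(q)|\le A|\nabla^{j-1}f(q)|$ for all $1\le j\le D$. On this event $|\psi(q)|\ge\frac12$. Therefore
$$\operatorname{Flip}(f)\le Ce^{-3c\ell}+\mathbb E(\psi(q)-\psi(q'))^2.$$

**Summing over coordinates.** Let $\mathcal G$ be generated by the marks, the unmarked coordinates, and the part of $q$ orthogonal to the frame. Given $\mathcal G$, the marked coordinates of $q$ are independent with law $\nu$. Thus $q$ and $q'$ are conditionally independent and identically distributed.

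The Efron–Stein inequality, applied conditionally on $\mathcal G$, gives
$$\mathbb E(\psi(q)-\psi(q'))^2\le2\sum_r\mathbb E\big[w(z_r)\,(\psi(q)-\psi(q-z_ru_r))^2\big].$$
Since $\psi$ is a coordinate of $\hat\Phi_f$, we may apply Lemma A.1 to $\Phi_f$ on each line parallel to $u_r$. Orthonormality and (4) give $\sum_r|\partial_{u_r}\Phi_f|^2\le A^4|\Phi_f|^2$. Because $A^4e^{-c_0\ell}\le e^{-3c\ell}$, we obtain
$$\operatorname{Flip}(f)\le Ce^{-3c\ell}+C\sum_r\sum_{\ell<j\le D}\mathbb E_q\frac{|\partial_{u_r}^j\Phi_f(q)|^2}{|\Phi_f(q)|^2}.\tag{5}$$

In part (a), the double sum vanishes.

In part (b), fix $q$ and $j$, and apply Lemma A.2 to $W=\{\nabla^j\Phi_f(q):f\in V\}$. Note that $A^8D\le e^{\delta\ell/2}\le m^{\delta/2}$. By (4), the expected supremum of the double sum is at most
$$4R\sqrt{\dim V}\sum_{j>\ell}(A^8D/m)^{j/2}\le8m^{1-\delta\ell/4}\le e^{-\ell}.$$
Together with (5), this proves both parts. ∎

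**From flips to accuracy.** For any $\pm1$-valued function $y$ of $q$,
$$\mathbb E[y(q)\operatorname{sign}f(q)]\le2\operatorname{Flip}(f)+\big(\mathbb E[y(q)y(q')]\big)^{1/2}.\tag{6}$$
To see this, replace $\operatorname{sign}f(q)$ by $\operatorname{sign}f(q')$, which costs at most $2\operatorname{Flip}(f)$. By conditional independence, the remaining term is at most $\|\mathbb E[y\mid\mathcal G]\|_2$. The square of this norm is $\mathbb E[y(q)y(q')]$.

### A.2 Where the soft-max puts its weight

For $z\sim\mathcal N(0,I_R)$ and $\sigma=\operatorname{softmax}(tz)$, Gaussian integration by parts gives $\mathbb E\sum_r\sigma_rz_r=t\,\mathbb E\sum_r\sigma_r(1-\sigma_r)$. Since $\mathbb E\max_rz_r\le\sqrt{2\ln R}$,
$$\mathbb E[1-\max_r\sigma_r]\le\sqrt{2\ln R}/t.\tag{7}$$

Write the matrix with rows $\gamma_r$ in polar form $sMU$. Here $M$ is positive definite, and the rows $u_r$ of $U$ form a uniformly random frame. With $z=Uq$, the logits are $sMz$. We also put $\tilde z=\sqrt m\,U\hat q$. Define
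$$\theta=2\sqrt k,\qquad \bar s=\min\{s,k^{3/4}\},\qquad\lambda=\bar s-\sqrt k\ge0,$$
$$a(t)=R^{-1/2}e^{\sqrt k\,t-k},\qquad b(t)=a(t)e^{-\lambda(\theta-t)}=R^{-1/2}e^{k-\bar s(\theta-t)}.$$
These functions act on vectors coordinatewise. Note that $Ra^2\,d\mu$ is the law $\mathcal N(\theta,1)$, and that $\lambda>0$ only when $k=\frac12\ln R$.

**Lemma A.3.** *(a) The directions of $b(z)$ and $b(\tilde z)$ are within $o(1)$ of $\hat{\boldsymbol\pi}(q)$, in probability.*

*(b) With high probability, both vectors have norm at least $e^{-\sqrt k}$.*

*(c) For fixed $\delta>0$, $\sum_{r:\,z_r\le(1-\delta)\theta}\hat{\boldsymbol\pi}_r^2\to0$ in probability.*

*Proof.* (a) The singular values of a standard Gaussian $R\times m$ matrix lie in $[\sqrt m-2\sqrt R,\sqrt m+2\sqrt R]$ with probability at least $1-2e^{-R/2}$ [19]. On this event $\|M-I\|_{\rm op}\le2\sqrt{R/m}$. Given the centers, $z$ is standard Gaussian. So with high probability
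$$\|Mz-z\|_\infty\le4\sqrt{R\ln R/m}\le4/\ln m=o(1/\bar s).$$
Concentration of $|q|$ likewise gives $\|\tilde z-z\|_\infty=o(1/\bar s)$. Thus $b(z)$, $b(\tilde z)$ and $b(Mz)$ agree coordinatewise up to a uniform factor $1+o(1)$.

If $s=\bar s$, then $b(Mz)$ is proportional to $\boldsymbol\pi$ and we are done. Otherwise $k=\frac12\ln R$ and $\bar s=k^{3/4}$. By (7), $\operatorname{softmax}(\bar sz)$ puts mass $1-o(1)$ on one coordinate, and so does $\operatorname{softmax}(\bar sMz)$. Raising $\bar s$ to $s$ only increases that mass. All the directions are therefore close to the same basis vector.

(b) The number of $r$ with $z_r>\theta-k^{-1/3}$ is binomial, with mean at least $Re^{-2k}\cdot e^{2k^{1/6}}/(C\sqrt k)$. As $Re^{-2k}\ge1$, this number exceeds $Re^{-2k}$ with high probability. Each such $r$ has $b(z_r)\ge R^{-1/2}e^{k-k^{5/12}}$. Hence $|b(z)|\ge e^{-k^{5/12}}$, and $|b(\tilde z)|=(1+o(1))|b(z)|$.

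(c) Since $b\le a$ on $(-\infty,\theta]$,
$$\mathbb E\sum_rb(z_r)^2\,\mathbf 1\{z_r\le(1-\delta)\theta\}\le\mathbb P\big(\mathcal N(\theta,1)\le(1-\delta)\theta\big)\le e^{-2\delta^2k}.$$
Combine Markov's inequality with (a) and (b). ∎

### A.3 Proof of Theorem 4.1(a)

**The case of polynomial features**

**Proposition A.4.** *Under Assumptions 1 and 2, for each $\eta\in(0,1)$ there is $c'>0$ such that*
$$\mathbb E\sup_{f\in V}\mathbb P_q\big(\operatorname{sign}f(q)=y(q,v)\big)\le\tfrac12+o(1).$$
*This holds uniformly over unit vectors $v$ and fixed spaces $V$ of polynomials in $q$ with degree at most $e^{c'k}$ and dimension at most $m^{(1-\eta)k}$.*

*Proof.* Take $\delta=\eta/5$, $\tau=(1-\delta)\theta$ and $\ell=\lfloor k(1-\delta)^2/(1+\delta)^2\rfloor$. Then $\tau\ge2(1+\delta)\sqrt\ell$, $\ell\le\ln m$ and $(1-\delta)\ell\ge(1-\eta)k$. For small $c'$, Theorem 4.3(b) gives $\mathbb E\sup_{f\in V}\operatorname{Flip}(f)\to0$.

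By (6) and Jensen's inequality, it remains to show that $\mathbb E[y(q)y(q')]\to0$ when the task is also averaged. The vector $(\beta_r^Tv)_r$ is standard Gaussian. Averaging over it gives
$$\tfrac2\pi\arcsin\langle\hat{\boldsymbol\pi}(q),\hat{\boldsymbol\pi}(q')\rangle\le\langle\hat{\boldsymbol\pi}(q),\hat{\boldsymbol\pi}(q')\rangle\le|\hat{\boldsymbol\pi}(q)_S|+|\hat{\boldsymbol\pi}(q')_{S^c}|,$$
where $S=\{r:u_r^Tq'>\tau\}$.

Given $q$ and the centers, each $r$ lies in $S$ with probability at most $\omega$. So the first term has mean at most $\sqrt\omega\to0$. The second has mean $o(1)$ by Lemma A.3(c), applied to $q'$. ∎

**The case of the ReLU kernel**

We show that every $f\in\mathcal F_n$ has, on most questions, the sign of a polynomial from a fixed $n$-dimensional space. The main step is to rule out severe cancellation among the kernel sections.

We have $n\le m^k$ and $k\le\frac12\ln m$. So with high probability the training questions satisfy $|\hat q_i^T\hat q_{i'}|\le m^{-1/3}$ for all $i\ne i'$. Fix such training inputs and a test image $v$. Up to a positive factor, a nonzero $f\in\mathcal F_n$ is
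$$f(q)=\sum_i\alpha_iK_i(\hat q_i^T\hat q),\qquad K_i(t)=\kappa\Big(\frac{t+1+v_i^Tv}{3}\Big),\qquad\max_i|\alpha_i|=1.$$
Since $1+v_i^Tv\in[0,2]$, the Taylor coefficients of $K_i$ are nonnegative and sum to at most $\frac12$. The $j$-th coefficient is at least $3^{-j}\kappa_j$. Fix an even integer $J\in[5k,6k]$.

*Step 1: $f$ is not too small.* Let $Q_J$ be the Gegenbauer polynomial of degree $J$ for the unit sphere of $\mathbb R^m$, with $Q_J(1)=1$. We use three standard facts [20].

- For unit vectors $e,e'$, the Funk–Hecke formula gives $\mathbb E[h(e^T\hat q)Q_J(e'^T\hat q)]=\Lambda(h)Q_J(e^Te')$, where $\Lambda$ is a linear functional.
- One has $\Lambda(t^j)\ge0$ for every $j$, and $\Lambda(t^J)=J!/\prod_{i=0}^{J-1}(m+2i)$.
- One has $Q_J(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\zeta)^J$, where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{m-1}$.

The second fact gives $\Lambda(K_i)\ge\kappa_J(6m)^{-J}\ge2m^{-2J}$. The third gives $|Q_J|\le1$ on $[-1,1]$, and also
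$$|Q_J(t)|\le\big(|t|+\sqrt{J/(m-1)}\big)^J\le m^{-J/4}\le\frac1{2n}\qquad\text{for }|t|\le m^{-1/3}.$$
Choose $i$ to maximize $|\alpha_i|\Lambda(K_i)$. The Funk–Hecke formula then yields
$$\mathbb E|f|\ge\big|\mathbb E[f\,Q_J(\hat q_i^T\hat q)]\big|\ge\tfrac12|\alpha_i|\Lambda(K_i)\ge m^{-2J}.$$
Since $|f|\le n\le m^J$, it follows that
$$\mathbb P\big(|f|\ge\tfrac12m^{-2J}\big)\ge\tfrac12m^{-3J}.\tag{8}$$

*Step 2: polynomial approximation.* Put $t_i=\hat q_i^Tq/\sqrt m$ and $\rho=|q|^2/m-1$, so that $\hat q_i^T\hat q=t_i(1+\rho)^{-1/2}$. The function $(t,\rho)\mapsto K_i(t(1+\rho)^{-1/2})$ is holomorphic and bounded by $\frac12$ for $|t|,|\rho|\le\frac12$. Replace it by its Taylor polynomial of total degree $24J$. By Cauchy's estimate on complex lines, the error is at most $m^{-6J}$ when $|t|,|\rho|\le m^{-1/3}$.

This turns $f$ into a polynomial $\tilde f$ in $q$ of degree at most $D=48J$. Gaussian tail bounds give $|\rho|,|t_1|,\dots,|t_n|\le m^{-1/3}$ except with probability $e^{-m^{1/4}}$. On that event, $|f-\tilde f|\le m^{-5J}$. Together with (8), this gives $\|\tilde f\|_2\ge m^{-4J}$.

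*Step 3: the signs agree.* The Carbery–Wright inequality [21] states that a nonzero polynomial $p$ of degree at most $D$ in Gaussian variables satisfies $\mathbb P(|p|\le\varepsilon\|p\|_2)\le CD\varepsilon^{1/D}$. Taking $\varepsilon=m^{-J}$ gives
$$\mathbb P(\operatorname{sign}f\ne\operatorname{sign}\tilde f)\le e^{-m^{1/4}}+CJm^{-1/48}=o(1),$$
uniformly in $\alpha$ and $v$.

The polynomials $\tilde f$ lie in a space of dimension at most $n$ and degree $O(k)$. This space depends only on $v$ and the training inputs, which are independent of the task. Apply Proposition A.4 and use $\sup_f\mathbb E_v\le\mathbb E_v\sup_f$. ∎

### A.4 Proof of Theorem 4.1(b)

Put $\delta=\eta/5$. We approximate the two factors of $b$ separately.

**The first factor.** The Hermite expansion of $\sqrt R\,a$ is $e^{-k/2}\sum_jk^{j/2}h_j/\sqrt{j!}$. Let $P_0$ be the truncation of $a$ at degree $(1+\delta)k$. Then
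$$R\int(a-P_0)^2d\mu=\mathbb P\big(\operatorname{Poisson}(k)>(1+\delta)k\big)\le e^{-\delta^2k/3}.$$

**The second factor.** If $\lambda=0$, put $P_1=1$. Otherwise let $Y$ be the difference of two independent $\operatorname{Poisson}(\lambda\theta/2)$ variables, and let $T_j$ be the Chebyshev polynomials. The identity $\mathbb E\cos(\phi Y)=e^{-\lambda\theta(1-\cos\phi)}$ says that
$$e^{-\lambda(\theta-t)}=\mathbb E\,T_{|Y|}(t/\theta)\qquad\text{for }|t|\le\theta.$$
Let $P_1(t)=\mathbb E[T_{|Y|}(t/\theta)\mathbf 1\{|Y|\le\delta k\}]$. On $[-\theta,\theta]$ we have $|P_1|\le1$, and the error is at most
$$\mathbb P(|Y|>\delta k)\le2e^{-\delta^2k^{3/4}/8}.$$
This is a Chernoff bound, using $\mathbb Ee^{uY}\le e^{2k^{5/4}u^2}$ for $|u|\le1$.

**An accurate predictor.** Let $P=P_0P_1$, which has degree at most $(1+2\delta)k$. The density of $\tilde z_r$ is at most $(2\pi)^{-1/2}(1-t^2/m)_+^{(m-3)/2}\le5\varphi(t)$.

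If $\lambda>0$, then $\theta=\sqrt{2\ln R}$, so $\|\tilde z\|_\infty\le\theta$ except with probability $10R\varphi(\theta)/\theta=o(1)$. In either case, the two error bounds, $\mathbb E|a(\tilde z)|^2\le5$ and Markov's inequality give
$$|P(\tilde z)-b(\tilde z)|\le e^{-k^{2/3}}$$
with high probability. By Lemma A.3, $P(\tilde z)$ then has norm at least $\frac12e^{-\sqrt k}$ and direction within $o(1)$ of $\hat{\boldsymbol\pi}$. Define
$$f^*(x)=e^k\sum_r(\beta_r^Tv)\,P(\tilde z_r).$$
Given $q$, $v$ and the centers, the pair $(f^*,g)$ is a centered Gaussian vector. In probability, its correlation tends to $1$ and the variance of $f^*$ tends to infinity. Hence $\mathbb P(yf^*<1)\to0$, and the expected ramp loss of $f^*$ is $o(1)$.

**Its norm.** Let $N$ be the least even integer above $\deg P$. A product of $N$ linear forms in $x$ has $\mathcal H$-norm at most $\kappa_N^{-1/2}$ times the product of their norms. Padding with the constant coordinate of $x$ gives, for $j\le\deg P$,
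$$\|(\beta_r^Tv)\tilde z_r^{\,j}\|_{\mathcal H}\le\kappa_N^{-1/2}3^{N/2}|\beta_r|\,m^{j/2}.$$
The coefficients of $P$ have total absolute value $k^{O(k)}$, which is $m^{o(k)}$ because $k\le\ln m$. Also $\sum_r|\beta_r|\le m^2$ with high probability. So with high probability $\|f^*\|_{\mathcal H}\le B:=m^{(1+3\delta)k/2}$.

Minimize the empirical ramp loss over the ball of radius $B$. Orthogonal projection onto $\mathcal F_n$ preserves the training values, so a minimizer can be taken in $\mathcal F_n$. The ramp loss is 1-Lipschitz and dominates the zero-one loss. By the Rademacher bound for a Hilbert ball [22, Ch. 26], the expected excess ramp risk is at most $CB/\sqrt n\to0$. ∎

### A.5 Proof of Theorem 4.2

On an example with mode $r$, use the two losses
$$\max_{r'}\big(\mathbf 1\{r'\ne r\}+F_{r'}(x)-F_r(x)\big)\qquad\text{and}\qquad(1-yf_r(x))_+.$$
Their sum is at least $1$ whenever the final answer is wrong. Both are convex and 1-Lipschitz on $\mathcal H^R$, since $K(x,x)=\frac12$.

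For such a loss with risk $L$, averaged stochastic gradient descent from zero with step $\epsilon$ has expected risk at most
$$L(h)+\frac{\|h\|^2}{2\epsilon n}+\frac\epsilon2\tag{9}$$
for every comparator $h$ [22, Ch. 14].

For the mode estimator, take $F_r^*=t\,G_r^T\hat q$, where $G_r=\sqrt m\,\gamma_r/s$ and $t=\sqrt{2\ln R}/\epsilon$. Its loss is at most $1$, and is zero unless the two largest scores differ by less than $1$. In that event their soft-max has maximum below $\frac34$. Given $q$, the $G_r^T\hat q$ are independent standard Gaussians, so (7) bounds the expected loss by $4\epsilon$. Since $\kappa_1=\frac14$, we have $\mathbb E\|F^*\|^2\le12t^2Rm$.

For the answer outputs, take $f_r^*=\beta_r^Tv/\epsilon$, so that $\mathbb E\sum_r\|f_r^*\|_{\mathcal H}^2\le12Rd/\epsilon^2$. Since $s^2/\ln R\to\infty$, (7) shows that $\boldsymbol\pi$ concentrates on $r(q)$. Thus $y=\operatorname{sign}(\beta_{r(q)}^Tv)$ with high probability. The variable $\beta_{r(q)}^Tv$ is standard Gaussian, so the expected loss is at most $\epsilon+o(1)$.

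Adding the two instances of (9), the expected error is at most
$$6\epsilon+\frac{12Rm\ln R+6Rd}{\epsilon^3n}+o(1)\le7\epsilon+o(1).\qquad∎$$

### A.6 Proof of Corollary 4.4

Let $\theta_R\sim\sqrt{2\ln R}$ be the median, and put $y(z)=\operatorname{sign}(\theta_R-\|z\|_\infty)$. Let $p=\mu(|t|>\theta_R)$, so that $p\sim(\ln2)/R$.

Take $\ell=\lfloor(\frac12-\eta)\ln R\rfloor$, and fix $\delta$ small enough that $\tau=2(1+\delta)\sqrt\ell<\theta_R$. A given coordinate exceeds $\theta_R$ in absolute value in both $z$ and $z'$ with probability at most $p\omega=o(p)$. So both vectors lie in the cube with probability $(1-2p+o(p))^R\to\frac14$, which means that $\mathbb E[y(z)y(z')]\to0$. Theorem 4.3(a) and (6) complete the proof. ∎
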